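# Depth and Weight Decay: Identifying and Estimating Causal Effects without Covariate Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study treatment effects (TEs) when the covariates may determine the treatment, so that no covariate value need occur in two groups. Neural prognostic models handle this case by assuming that the network extends a prognostic score correctly to regions where it has no labels. We prove that depth and weight decay make this assumption unnecessary. If the groups share a regular, overlapping score with connected level sets, then an ordinary deep ReLU network, fitted to factual outcomes by penalized least squares, consistently estimates every counterfactual mean. The score may be nonlinear and of unknown dimension, and the assignment rule may be any measurable function. No bottleneck, injective decoder or balancing term is used. With a suitable norm penalty, the squared error is $N^{-1/3+o(1)}$ in every covariate dimension, and $N^{-1/2+o(1)}$ if the propensity is continuous. The key is a counterfactual error bound that holds for every network and has no imbalance term. In contrast, networks of fixed depth, separate networks for the groups, and all estimators linear in the outcomes fail.

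## 1 Introduction

Causal inference from observational data predicts outcomes under treatments that were not given. The usual justification is *overlap*: similar subjects occur in every treatment group. Overlap is hard to satisfy with many covariates (D'Amour et al., 2021), and it fails everywhere when treatment follows a rule. A regression model must then predict outside the support of its training data, where ordinary generalization bounds say nothing.

Wu & Fukumizu (2022) propose a remedy based on a *prognostic score* (Hansen, 2008), a low-dimensional function $\mathbb P(x)$ through which the covariates affect the outcome. The score can overlap even if the covariates do not. Their Proposition 2 identifies TEs with a model $f_t(h(x))$ whose latent dimension equals the outcome dimension and whose decoders $f_t$ are injective. It also assumes that the fitted model is *score partition preserving*: $\mathbb P(x)=\mathbb P(x')$ implies $h(x)=h(x')$. All the extrapolation comes from this last assumption, which they justify only for linear maps. They also observe that larger latent spaces work better than their theory allows, and leave this unexplained.

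We show that none of these restrictions on the model is needed. A deep network with one output per treatment preserves the score partition in its predictions, up to a vanishing error, because its weights are small.

The mechanism is easiest to see for a scalar score and two groups. Carrying one number through $L$ layers costs about $L$ in squared weight norm, and carrying two costs about $2L$. Weight decay therefore makes the gradients of the two predictions nearly parallel *at every input*. In the control region the control prediction is correct, so the treated prediction is nearly constant along the true level sets. These level sets lead into the treated region, where the treated prediction is fixed by data.

Two obstacles separate this picture from a proof. A small regression error does not make the gradient error small. Also, the groups can be arbitrary measurable sets, so there may be no boundary at which to match the predictions. We overcome both by comparing volumes of images instead of gradients.

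Our main contributions are:

1) identification of TEs by minimum-norm deep networks, with a bias that decays faster than exponentially in the depth (Sec. 3);
2) a counterfactual error bound in terms of the factual error and the singular values of the weights, with a sharp exponent (Sec. 4.1);
3) consistency of weight decay, and rates whose exponents do not depend on the dimension (Sec. 4.2);
4) proofs that depth, sharing between groups, and both of our overlap conditions are needed (Sec. 5).

All proofs are in Sec. A.

### 1.1 Related work

**Limited overlap.** Luo et al. (2017) relax overlap with linear scores, and Clivio et al. (2026) study which scores improve overlap most. The closest identification results are those of Wu & Fukumizu (2022) and Deaner & Kwon (2025). The latter treat sharp regression discontinuity designs with comonotone scalar outcomes. They follow contours to the treatment frontier and build a local linear estimator for this purpose. The idea of transporting effects along level sets belongs to these works. We show that a standard network performs this transport without being designed for it.

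**Balanced representations.** Shalit et al. (2017) and Johansson et al. (2022) bound the counterfactual error by the factual error plus a discrepancy between the groups. That discrepancy need not vanish as the sample grows.

**Low-rank bias.** Depth and small weights favor low rank (Golowich et al., 2018; Timor et al., 2023; Jacot, 2023a,b). Our Lemma 5 is Jacot's bottleneck construction, and the singular value computation in Proposition 1 follows Jacot (2023b). These works do not treat outputs that are unobserved on whole regions. For deep linear networks, the rank bias is used to complete matrices (Arora et al., 2019). Our result is a nonlinear completion theorem.

**Extrapolation.** Existing guarantees cover linear targets in the kernel regime (Xu et al., 2021), additive models (Dong & Ma, 2023), and highly regular targets (Adcock et al., 2026). To our knowledge, ours is the first proof that weight decay gives consistent nonparametric predictions on regions with no labels for the predicted output.

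## 2 Setup and preliminaries

### 2.1 Counterfactuals, treatment effects, and errors

We allow $K\ge2$ treatments, also called *arms*, with $T\in\{0,\dots,K-1\}$. The potential outcomes $Y(t)\in\mathbb R^d$ satisfy $|Y(t)|\le1$, and we observe $Y=Y(T)$. The covariate $X$ lies in a bounded open set $\mathcal X\subset\mathbb R^m$. Its density $p(x)$ is bounded away from zero on compact subsets of $\mathcal X$.

We assume exchangeability, $Y(t)\perp T\mid X$. The propensity $p(t|x)$ is any measurable function, and it may take only the values 0 and 1.

Let $\mu_t(x)=\mathbb E(Y(t)\mid X=x)$ and $\mu=(\mu_t)_t$. For a predictor $\hat\mu$, the *factual error* and the *potential outcome error* on a set $E$ are

$$
\epsilon_F=\mathbb E|\hat\mu_T(X)-\mu_T(X)|^2,\qquad
\epsilon_{PO}(E)=\mathbb E\big[|\hat\mu(X)-\mu(X)|^2\,\mathbf 1_E(X)\big].
$$

We write $\epsilon_{PO}=\epsilon_{PO}(\mathcal X)$. The conditional average TE (CATE) is $\tau=\mu_1-\mu_0$. Its error $\epsilon_{pehe}=\mathbb E|\hat\tau(X)-\tau(X)|^2$ is at most $2\epsilon_{PO}$.

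### 2.2 Prognostic scores

We use a score $\mathbb P:\mathcal X\to\mathbb R^r$ with $1\le r<m$. Put $I=(0,1)^{m-r}$.

**Definition 1.** A *chart* is a bi-Lipschitz map $\Phi$ from $S\times I$ onto an open subset of $\mathcal X$, where $S\subset\mathbb R^r$ is an open cube and $\mathbb P(\Phi(s,u))=s$.

Thus $s$ is the score, and $u$ moves along its level set.

**(G1)** (Regular shared score) $\mu_t=j_t\circ\mathbb P$, each link $j_t$ is locally bi-Lipschitz on $\mathbb P(\mathcal X)$, and the images of charts cover $\mathcal X$.

**(G2)** (Connected score overlap) $\Pr(T=t\mid\mathbb P(X))>0$ almost surely for each $t$, and $\mathbb P^{-1}(s)$ is connected for almost every $s$.

(G1) is a local, quantitative form of condition (G2′) of Wu & Fukumizu (2022), and it implies $r\le d$. It holds when $\mathbb P$ and the $j_t$ are $C^1$ with derivatives of rank $r$. A closed null set of critical points can be deleted from $\mathcal X$, so the links need not be monotone or globally injective.

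**Definition 2.** A function on a bounded set has *finite cost* if it is a uniform limit of ReLU networks of one fixed depth, with arbitrary widths and bounded Euclidean parameter norm.

**(G3)** (Approximability) $\mathbb P$ has finite cost on $\mathcal X$, and $j=(j_t)_t$ has finite cost on $\mathbb P(\mathcal X)$.

ReLU networks have finite cost. So do functions with a finite second Fourier moment, already at depth two (Klusowski & Barron, 2018). The latter include restrictions of smooth functions on Euclidean space.

The estimators below know neither $\mathbb P$, $j$, $r$ nor the propensity.

## 3 Identification under a deep prognostic model

### 3.1 Model, architecture, and rank

The model is a multilayer perceptron with $L$ affine layers $z\mapsto W_\ell z+b_\ell$, separated by ReLU activations. Its hidden widths are arbitrary. Its output has $K$ blocks of size $d$, and $\hat\mu_t(x)$ is block $t$ projected onto the unit ball. Any hidden layer can be read as a representation $h(x)$, and the later layers as decoders $f_t$.

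Let $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros, and define

$$
\pi_k=\prod_{\ell=1}^L\prod_{i=1}^k\sigma_i(W_\ell),\qquad \Lambda=\max(1,\pi_1),\qquad \delta=\pi_{r+1}.
$$

The network is $\Lambda$-Lipschitz, and it expands $(r+1)$-dimensional volume by a factor of at most $\delta$. Both bounds hold at all inputs.

Under (G3), $\mu$ can be approximated with $\|\theta\|^2\le rL+O(1)$ (Lemma 5). A network that fits the factual data within this budget has almost no room for another dimension.

**Proposition 1** (Rank from the factual fit). *Assume (G1), and fix $A\ge0$. There are $c,C>0$, independent of depth and width, such that every network with $\|\theta\|^2\le rL+A$ satisfies:*

1) $\Lambda\le e^{A/2}r^{L/2}$;
2) *if $\Lambda^{K(m+2)}\epsilon_F\le c$, then $\delta\le(C/L)^{L/2}$.*

### 3.2 Identification without covariate overlap

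We first consider infinite data and vanishing weight decay. The least squared norm needed to fit the factual regression is

$$
R_L=\lim_{\varepsilon\downarrow0}\ \inf\{\|\theta\|^2:\ \text{depth }L,\ \epsilon_F(\theta)\le\varepsilon\}.
$$

**Definition 3.** A *depth-$L$ solution* is a uniform limit on $\mathcal X$ of depth-$L$ predictors with $\epsilon_F\to0$ and $\|\theta\|^2\to R_L<\infty$.

Solutions depend only on the observational distribution. They need not be unique.

**Theorem 1** (Identification via depth). *Assume (G1)–(G3). For all large $L$, depth-$L$ solutions exist. For every $\alpha>0$ there are a set $E$ with $\Pr(X\in E)\ge1-\alpha$ and a constant $C$ such that, for all large $L$, every depth-$L$ solution satisfies*

$$
\epsilon_{PO}(E)\le(C/L)^L.
$$

*In particular, $\epsilon_{PO}\to0$ as $L\to\infty$, uniformly over solutions.*

All assumptions in Theorem 1 concern the data generating process (DGP). Nothing is assumed about the learned representation.

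## 4 Estimation by weight decay

### 4.1 An error bound without balancing

Set $\gamma=2/3$ in general, and $\gamma=1$ if $p(t|x)$ is continuous in $x$. Continuity is much weaker than overlap: the propensity can still be 0 or 1 outside an arbitrarily thin band.

**Theorem 2** (Counterfactual error bound). *Assume (G1) and (G2). For every $\alpha>0$ there are a set $E$ with $\Pr(X\in E)\ge1-\alpha$ and a constant $C$, depending only on $\alpha$ and the DGP, such that every network, of any depth and width, satisfies*

$$
\epsilon_{PO}(E)\le C\,\mathcal B,\qquad \mathcal B:=\Lambda^{2K(r+1)}\big(\epsilon_F^{\gamma}+\delta^2\big). \tag{1}
$$

*Consequently, $\epsilon_{PO}\le C\mathcal B+4K\alpha$.*

The set $E$ is not a region of overlap. Under deterministic assignment, $K-1$ of the $K$ predictions at every point of $E$ are counterfactual. The bound holds however the network was trained, and $\Lambda$ and the $\pi_k$ can be computed from its weights. The main step, Lemma 3, is a quantitative version of score partition preservation.

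### 4.2 Consistency and rates

Given $N$ independent observations, let

$$
\hat{\mathcal R}(\theta)=\frac1N\sum_{i=1}^N|Y_i-\hat\mu_{T_i}(X_i)|^2,\qquad \Omega(\theta)=\big(1+\|\theta\|^2/L\big)^{L/2}.
$$

We consider the usual penalty $\|\theta\|^2$ and its increasing transform $\Omega$. A *$\lambda$-minimizer* is a network whose objective is within $\lambda$ of the infimum over all networks of depth $L$.

**Theorem 3** (Estimation without covariate overlap). *Assume (G1)–(G3).*

1) *(Weight decay) Let $L\to\infty$ with $L=o(\sqrt{\log N})$, and let $\lambda=N^{-1/(2L)}$. Any $\lambda$-minimizer of $\hat{\mathcal R}+\lambda\|\theta\|^2$ has $\epsilon_{PO}\to0$ in probability.*

2) *(Rate) Let $L=\lceil\log N/\log\log N\rceil$ and $\lambda=N^{-1/2}\log N$. Any $\lambda$-minimizer of $\hat{\mathcal R}+\lambda\Omega$ has $\epsilon_{PO}\to0$ in probability. For each set $E$ of Theorem 2 and all large $N$, with probability at least $1-1/N$,*

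$$
\epsilon_{PO}(E)\le N^{-\gamma/2+o(1)}.
$$

*Moreover, for an independent new subject $X$, $|\hat\tau(X)-\tau(X)|^2=O_p(N^{-\gamma/2+o(1)})$.*

For comparison, our class contains the scores $x_1+g(x)$ on a cube, with $g$ compactly supported and small in $C^k$, where $k=\lfloor m/2\rfloor+3$. The minimax squared error for such functions is $N^{-2k/(2k+m)}$ even with labels everywhere (Stone, 1982). This exponent tends to $1/2$ as $m$ grows. With a continuous propensity, we therefore obtain the dimension-free exponent of a randomized trial.

## 5 Comparisons on a synthetic design

Let $X$ be uniform on $(-1,1)^2$, let $T=\mathbf 1\{X_2>0\}$, and take $d=r=1$ with noiseless outcomes.

Call an estimator *separable* if $\hat\tau=U_0+U_1$, where $U_t$ may use all covariates and assignments but only the outcomes of arm $t$. Separate networks for the two groups are separable, whatever their depth. So is every estimator linear in the outcomes. This includes covariate matching, neural tangent kernel regression, and multi-task Gaussian processes with fixed hyperparameters.

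**Proposition 2** (What is needed). *On this design:*

1) *(Sharing) There are four DGPs satisfying (G1)–(G3) such that every separable estimator is inconsistent in $\epsilon_{pehe}$ on at least one.*
2) *(Depth) There is $c>0$ such that, for each $L\ge2$, some DGP satisfying (G1)–(G3) gives $\epsilon_{pehe}\ge c$ for every depth-$L$ solution.*
3) *(Sharpness) The exponent $2/3$ in (1) cannot be increased.*
4) *(Overlap) If score overlap is dropped from (G2), CATE is not identified. The same holds if connectedness is dropped, on the design with the strip $|x_2|\le1/2$ removed.*

## 6 Conclusion

Deep networks with small weights exploit an overlapping prognostic score without being told that one exists. This turns the main extrapolation assumption of neural prognostic modeling into a theorem, and it removes the need for a narrow latent space or an injective decoder. The same results apply to multi-task learning in which each task is labeled on its own region.

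Theorem 3 concerns near-global minimizers; we do not show that gradient descent finds them. The constants depend on the DGP, including its dimension, and may be large. We also do not know whether $N^{-1/3}$ is the best statistical rate under deterministic assignment.

## A Proofs

Constants $c,C>0$ may depend on the DGP and on a fixed chart, but never on the network. For a set, $|\cdot|$ denotes Lebesgue measure.

We use standard facts about Lipschitz maps: Kirszbraun's extension theorem, almost everywhere differentiability, and the area formula. We also use the Poincaré–Miranda theorem (Kulpa, 1997) in the following form.

**(PM)** Let $f$ map a closed box in $\mathbb R^k$ continuously to $\mathbb R^k$. Suppose that, for each $i$, $f_i\le l_i$ on the lower $i$-th face and $f_i\ge l_i'$ on the upper one, where $l_i\le l_i'$. Then the image of $f$ contains $\prod_i[l_i,l_i']$.

The stability of Jacobian identities under uniform approximation is a classical idea (Ball, 1977; Cardin & Viterbo, 2008). Lemmas 2 and 3 give a quantitative form in which the accurate output may change from point to point.

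### A.1 Volumes and charts

**Lemma 1** (Volume bound). *Let $Q\subset\mathbb R^k$ be a box, and let $\Psi:Q\to\mathbb R^m$ and $\psi:\mathbb R^{Kd}\to\mathbb R^k$ be Lipschitz. Put $f=\psi\circ\hat\mu\circ\Psi$ and $V=(\operatorname{Lip}\psi\cdot\operatorname{Lip}\Psi)^k\pi_k$. Then $|\det\nabla f|\le V$ almost everywhere, and $|f(Q)|\le V|Q|$.*

*Proof.* Let $F$ be the network before its outputs are projected. On each of finitely many activation regions, $F$ is affine with linear part $M=W_LD_{L-1}\cdots D_1W_1$. Here the $D_\ell$ are diagonal with entries in $\{0,1\}$.

The product of the top $k$ singular values is the operator norm of the $k$-th exterior power, so it is submultiplicative. For $M$ it is therefore at most $\pi_k$.

Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Hence, almost everywhere on $Q$, $\nabla(F\circ\Psi)=M\nabla\Psi$ for one such $M$. The output projection is 1-Lipschitz, so $|\nabla f\,z|\le\operatorname{Lip}\psi\,|M\nabla\Psi\,z|$ for all $z$. This bounds the determinant, and the area formula bounds the volume. ∎

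**Conventions for charts.** Write $B(s,w)=s+[-w,w]^r$. Take $S=s_0+(-2w_0,2w_0)^r$ with $w_0\le1$, and let $S'=s_0+(-w_0,w_0)^r$. Call $\Phi(S'\times I)$ the *core* of the chart.

After shrinking and rescaling $u$, every point of $\mathcal X$ lies in the core of a chart with these properties:

- Its image has compact closure in $\mathcal X$.
- Every $j_t$ is bi-Lipschitz on $S$.
- If the propensity is continuous, one fixed arm has propensity at least $1/(2K)$ throughout the chart.

We use only such charts and write functions in the coordinates $(s,u)$. Extend $(j_t|_S)^{-1}$ to a Lipschitz map $\psi_t:\mathbb R^d\to\mathbb R^r$. Let $\kappa\ge1$ bound the Lipschitz constants of $\Phi$, $j_t|_S$ and $\psi_t$. Define

$$
e_t=\hat\mu_t-j_t(s),\qquad g=\min_t|e_t|,\qquad a_t=\psi_t(\hat\mu_t),\qquad H=2m\kappa\Lambda.
$$

Thus $a_t$ is the score as read from output $t$. The functions $\hat\mu$, $e_t$ and $g$ are $(H/m)$-Lipschitz. In particular, they change by at most $Hw$ between the center of $B(s,w)$ and any other point of it. Since $\sum_tp(t|x)=1$ and the density is bounded below on the chart,

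$$
|a_t-s|\le\kappa|e_t|,\qquad \int_{S\times I}g^2\le C\epsilon_F. \tag{2}
$$

### A.2 Preservation of the score partition

**Lemma 2** (Tubes). *There are constants $C_1,\dots,C_K\ge1$ with the following property. Let $B(s,w)\subset S$, let $\Gamma\subset I$ be a closed segment, and let $J$ be a set of $k\ge1$ arms. Put $\eta=w/(C_kH^{k-1})$. Suppose that*

$$
\delta\le\eta,\qquad \min_{t\in J}|e_t|\le\eta\quad\text{on }B(s,w)\times\Gamma.
$$

*Then $|\hat\mu(s,u)-\hat\mu(s,u')|\le4Hw$ for all $u,u'\in\Gamma$.*

*Proof.* We use induction on $k$.

*One arm.* Let $J=\{t\}$ and take $C_1\ge2\kappa$. Write $\hat\mu(s,u')-\hat\mu(s,u)=\Delta\xi$, with $\xi$ a unit vector. We may assume $\Delta>2Hw$. Put $u_v=(1-v)u+vu'$. On $B(s,w)\times[0,1]$, consider

$$
f(s',v)=\Big(a_t(s',u_v),\ \big\langle\xi,\ \hat\mu(s',u_v)-\hat\mu(s,u)\big\rangle\Big).
$$

By (2), its first $r$ coordinates are within $w/2$ of $s'$. Its last coordinate is at most $Hw$ when $v=0$, and at least $\Delta-Hw$ when $v=1$. By (PM), its image contains $B(s,w/2)\times[Hw,\Delta-Hw]$.

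Lemma 1 applies with outer Lipschitz constant at most $\kappa+1$ and inner constant at most $m\kappa$. Hence

$$
w^r(\Delta-2Hw)\le C\delta\,(2w)^r.
$$

Since $\delta\le w/C_1$, a large enough $C_1$ gives $\Delta\le4Hw$.

*Induction step.* Set $C_k=32C_1C_{k-1}$ and $z=w/(8C_1)$, and fix $t\in J$. If $|e_t|\le4z$ on $B(s,w/2)\times\Gamma$, the one-arm case applies with $w/2$ and we are done.

Otherwise, $|e_t(s',u^*)|>4z$ at some point of that set. Let $\Gamma'$ be the largest subsegment of $\Gamma$ that contains $u^*$ and on which $|e_t(s',\cdot)|\ge2z$. Put $w'=z/(4H)$. Then

$$
B(s',w')\subset B(s,w),\qquad \eta=\frac{w'}{C_{k-1}H^{k-2}}<z.
$$

On $B(s',w')\times\Gamma'$ we have $|e_t|\ge2z-Hw'>\eta$. So the minimum over $J\setminus\{t\}$ is at most $\eta$ there. By induction, $\hat\mu(s',\cdot)$ varies by at most $4Hw'=z$ on $\Gamma'$.

Since $j_t(s')$ does not depend on $u$, it follows that $|e_t(s',\cdot)|>3z$ on $\Gamma'$. Continuity and maximality force $\Gamma'=\Gamma$. Moving from $s'$ back to $s$, we see that $\hat\mu(s,\cdot)$ varies by at most $z+2Hw\le4Hw$ on $\Gamma$. ∎

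**Lemma 3** (Score partition preservation). *Assume (G1). In each chart, every network satisfies*

$$
\int_{S'}\int_I\int_I|\hat\mu(s,u)-\hat\mu(s,u')|^2\,du\,du'\,ds\le C\mathcal B.
$$

*Proof for $\gamma=2/3$.* Let $\rho(s,u,u')=|\hat\mu(s,u)-\hat\mu(s,u')|$ on $S'\times I\times I$, so $\rho\le2\sqrt K$. Fix $\eta>\delta$ and put $w=C_KH^{K-1}\eta$.

Suppose first that $w\le w_0/2$. If $\rho(s,u,u')>4Hw$, Lemma 2 gives a point $(s',v)\in B(s,w)\times[0,1]$ with $g(s',u_v)>\eta$. This function of $(s',v)$ is $H$-Lipschitz, so it exceeds $\eta/2$ within distance $\eta/(2H)$ of that point. At least half of this ball lies in $B(s,2w)\times[0,1]$. Therefore

$$
\int_{B(s,2w)}\int_0^1g(s',u_v)^2\,dv\,ds'\ge c\,\eta^{r+3}H^{-r-1}. \tag{3}
$$

For independent uniform $u,u'$ and fixed $v$, the density of $u_v$ is at most $2^{m-r}$, because $\max(v,1-v)\ge1/2$. By (2), the integral of the left side of (3) over all $(s,u,u')$ is at most $Cw^r\epsilon_F$. Markov's inequality gives

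$$
|\{\rho>4Hw\}|\le D\eta^{-3},\qquad D:=CH^{rK+1}\epsilon_F.
$$

If instead $w>w_0/2$, then $\rho\le CHw$ everywhere.

Thus, for a suitable $C$, the function $\tilde\rho=\rho/(CH^K)$ satisfies $|\{\tilde\rho>\eta\}|\le D\eta^{-3}$ for all $\eta>\delta$. For any $\eta_0>\delta$,

$$
\int\tilde\rho^2=\int_0^\infty2\eta\,|\{\tilde\rho>\eta\}|\,d\eta\le C\eta_0^2+2D/\eta_0.
$$

Letting $\eta_0\downarrow\delta+D^{1/3}$ gives $\int\rho^2\le CH^{2K}(\delta^2+D^{2/3})$. This is at most $C\mathcal B$, since $2(rK+1)/3\le2rK$.

*Proof for $\gamma=1$.* Let $t$ be the arm whose propensity is bounded below on the chart. Put $a=a_t$ and $q=a-s$, so that $\int_{S\times I}|q|^2\le C\epsilon_F$. Let $f$ be any scalar coordinate of $\hat\mu$.

We can change $u$ into $u'$ one coordinate at a time, and each intermediate point is uniform on $I$. It therefore suffices to treat one coordinate $v$ of $u$, with the others frozen. We work on $S\times(0,1)$.

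Fix $v_0$, and extend $f(\cdot,v_0)$ to an $H$-Lipschitz function $\phi$ on $\mathbb R^r$. Choose a smooth cutoff $0\le\zeta\le1$, compactly supported in $S$ and equal to 1 on $S'$. Define

$$
G=f-\phi(a),\qquad M(v)=\int_S\zeta^2G(s,v)^2ds,\qquad n(v)^2=\int_S|q(s,v)|^2ds.
$$

Then $\operatorname{Lip}a\le CH$, $\operatorname{Lip}G\le CH^2$, and

$$
M(v_0)\le H^2n(v_0)^2,\qquad |f(s,v)-f(s,v_0)|\le|G(s,v)|+H|q(s,v)|. \tag{4}
$$

The pair $(a,G)$ is a $CH$-Lipschitz function of $\hat\mu$. Lemma 1 gives

$$
|\det\nabla(a,G)|\le CH^{r+1}\delta. \tag{5}
$$

Using superscripts for coordinates, write $da=da^1\wedge\cdots\wedge da^r$ and $ds=ds^1\wedge\cdots\wedge ds^r$. Suppose for the moment that $a$ and $G$ are smooth. Telescoping gives $da=ds+d\omega$, where

$$
\omega=\sum_{i=1}^r(-1)^{i-1}q^i\,da^1\wedge\cdots\wedge da^{i-1}\wedge ds^{i+1}\wedge\cdots\wedge ds^r.
$$

On the oriented slab $Z=S\times[v_0,v_1]$, Stokes' theorem gives

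$$
\int_Z\zeta^2da\wedge d(G^2)-\big(M(v_1)-M(v_0)\big)
=\int_{\partial Z}\zeta^2\omega\wedge d(G^2)-\int_Zd(\zeta^2)\wedge\omega\wedge d(G^2).
$$

We have $|\omega|\le CH^{r-1}|q|$, $|d(G^2)|\le CH^2|G|$ and $|d(\zeta^2)|\le C\zeta$. By Cauchy–Schwarz, the absolute value of the left side is therefore at most

$$
CH^{r+1}\Big(n(v_0)\sqrt{M(v_0)}+n(v_1)\sqrt{M(v_1)}+\int_0^1n\sqrt M\Big).
$$

This inequality extends to Lipschitz $a$ and $G$ by mollification. Indeed, values converge locally uniformly, gradients converge boundedly almost everywhere, and Lipschitz constants do not increase.

By (5), $|\int_Z\zeta^2da\wedge d(G^2)|\le CH^{r+1}\delta\int_0^1\sqrt M$. Put $\bar M=\int_0^1M$ and $\bar n^2=\int_0^1n^2$. Integrating over $v_1$ and using (4), we obtain

$$
\bar M\le CH^{r+2}n(v_0)^2+CH^{r+1}(\bar n+\delta)\sqrt{\bar M}.
$$

Hence $\bar M\le CH^{2r+2}(n(v_0)^2+\bar n^2+\delta^2)$. Now apply the second inequality in (4), and integrate over $v_0$ and the frozen coordinates. The result is at most $CH^{2r+2}(\epsilon_F+\delta^2)\le C\mathcal B$. ∎

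### A.3 The error bound

*Proof of Theorem 2.* We spread the bound along level sets, in the manner of Hopf's argument in ergodic theory.

Fix an arm $t$, and regard $e_t=\hat\mu_t-\mu_t$ as a function on $\mathcal X$. Call a Borel set $E$ *controlled* if there is a constant $C_E$ such that $\int_E|e_t|^2dx\le C_E\mathcal B$ for every network. Finite unions of controlled sets are controlled. Since $\epsilon_F\le4$, each set $\{p(x)p(t|x)\ge1/n\}$ is controlled.

*Spreading within a chart.* Let $E$ be controlled, and fix a chart. Put

$$
E_s=\{u:\Phi(s,u)\in E\},\qquad S_n=\{s\in S':|E_s|\ge1/n\}.
$$

Because $\mu_t$ does not depend on $u$,

$$
|e_t(s,u')|^2\le2|e_t(s,u)|^2+2|\hat\mu(s,u)-\hat\mu(s,u')|^2.
$$

Integrate over $s\in S_n$, $u\in E_s$ and $u'\in I$. By Lemma 3, $\Phi(S_n\times I)$ is controlled.

*Spreading along level sets.* Among countable unions of controlled sets, choose one, $\mathcal G$, of maximal Lebesgue measure. It contains every controlled set up to a null set.

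Cover $\mathcal X$ by countably many cores, and call the sets $\Phi(\{s\}\times I)$ with $s\in S'$ their *slices*. By the previous step and Fubini's theorem, the following holds for almost every $s$. Each slice at level $s$ is either *null* or *full*, meaning that $\mathcal G$ has zero or full $(m-r)$-dimensional Hausdorff measure in it.

The slices at level $s$ form a relatively open cover of $\mathbb P^{-1}(s)$. Two slices that meet do so in a set of positive measure, so they have the same type. By connectedness, for almost every $s$, all slices at level $s$ have the same type.

*Using overlap.* Let $\mathcal N$ be the Borel set of levels at which all slices are null. Then $\mathcal G\cap\mathbb P^{-1}(\mathcal N)$ is a null set. But $\mathcal G$ contains $\{p(t|x)>0\}$ up to a null set, so $\Pr(T=t,\ \mathbb P(X)\in\mathcal N)=0$. By (G2), $\Pr(\mathbb P(X)\in\mathcal N)=0$.

At almost every other level all slices are full, so $\Pr(X\in\mathcal G)=1$. Hence there are controlled sets of probability arbitrarily close to 1.

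Intersect such sets over all arms, and then with $\{p(x)\le n\}$ for large $n$. This gives $E$ and (1). The last claim follows from $|\hat\mu-\mu|^2\le4K$. ∎

### A.4 Depth and identification

**Lemma 4** (The factual fit uses $r$ dimensions). *Under (G1), there is $c\in(0,1)$ such that $\Lambda^{K(m+2)}\epsilon_F\le c$ implies $\pi_r\ge c$.*

*Proof.* Fix a chart, and let $\eta=\sup_{S\times I}g\le2$. Since $g$ is $H$-Lipschitz, (2) gives $\epsilon_F\ge c\eta^{m+2}H^{-m}$. So the hypothesis makes $H^{K-1}\eta$ as small as we wish. In particular, we can ensure that $\eta\le w/(8\kappa)$ whenever $w\ge w_0(8\kappa H)^{-(K-1)}$.

Fix $u\in I$. Start with the cube $B(s_0,w_0)$ and the set $J$ of all arms. Given a cube $B(s,w)$ on which $\min_{t\in J}|e_t|\le\eta$, pick $t\in J$.

- If $|e_t|\le w/(4\kappa)$ on $B(s,w/2)$, stop.
- Otherwise, $|e_t|>w/(8\kappa)\ge\eta$ on a subcube of half-width $w/(8\kappa H)$. Pass to this subcube and remove $t$ from $J$.

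The process stops at the latest when $J$ has one element. At that stage $|a_t(s',u)-s'|\le w/4$ on $B(s,w/2)$. By (PM), the image of this cube under $a_t(\cdot,u)$ contains $B(s,w/4)$. Lemma 1 gives $(w/2)^r\le C\pi_rw^r$. ∎

*Proof of Proposition 1.* The AM–GM inequality gives $\pi_1\le(r+A/L)^{L/2}\le e^{A/2}r^{L/2}$, which proves 1).

For 2), Lemma 4 gives $\pi_r\ge c$. Apply $\sigma^2\ge1+2\log\sigma$ to the top $r$ singular values of every layer:

$$
rL+A\ge\|\theta\|^2\ge rL+2\log\pi_r+\sum_\ell\sigma_{r+1}(W_\ell)^2.
$$

Thus $\pi_r\le e^{A/2}$, and the last sum is at most $A+2\log(1/c)$. By AM–GM again,

$$
\delta=\pi_r\prod_\ell\sigma_{r+1}(W_\ell)\le e^{A/2}\Big(\frac{A+2\log(1/c)}{L}\Big)^{L/2}\le(C/L)^{L/2}.\qquad∎
$$

**Lemma 5** (Approximation; after Jacot, 2023a). *Under (G1) and (G3), there are $L_0$ and $A_0\ge0$ such that, for every $L\ge L_0$, $\mu$ is a uniform limit on $\mathcal X$ of depth-$L$ predictors with $\|\theta\|^2\le rL+A_0$.*

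*Proof.* Take approximating networks $\mathbb P^{(n)}$ and $j^{(n)}$ from (G3). Their depths are fixed and their norms are bounded, so they are uniformly Lipschitz. Hence $j^{(n)}\circ\mathbb P^{(n)}\to\mu$ uniformly.

Add a fixed vector to the output of $\mathbb P^{(n)}$ to make it nonnegative on $\mathcal X$. Undo this shift in the first bias of $j^{(n)}$. Between the two networks, insert as many $r\times r$ identity layers as needed to reach depth $L$. ReLU leaves the shifted values unchanged, and each inserted layer adds $r$ to $\|\theta\|^2$. Projecting the outputs cannot increase the error. ∎

*Proof of Theorem 1.* By Lemma 5, $R_L\le rL+A_0$ for $L\ge L_0$. A sequence with $\epsilon_F\to0$ and $\|\theta\|^2\to R_L$ is uniformly bounded and uniformly Lipschitz. Solutions therefore exist by the Arzelà–Ascoli theorem.

Along any such sequence, both parts of Proposition 1 eventually apply with $A=A_0+1$. Passing to the limit in (1) gives

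$$
\epsilon_{PO}(E)\le C\,r^{K(r+1)L}(C/L)^L\le(C'/L)^L.
$$

Finally, $\epsilon_{PO}\le\epsilon_{PO}(E)+4K\alpha$, and $\alpha$ is arbitrary. ∎

### A.5 Estimation

Let $\mathcal R=\mathbb E\hat{\mathcal R}$. Exchangeability gives $\mathbb E(Y|X,T)=\mu_T(X)$, so $\mathcal R(\theta)-\epsilon_F(\theta)$ does not depend on $\theta$.

**Lemma 6** (Uniform deviation). *If $L\le\log N$, then with probability at least $1-1/N$, all depth-$L$ networks satisfy*

$$
|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le C\,\Omega(\theta)\sqrt{\log N/N}.
$$

*Proof.* We use Theorem 1 of Golowich et al. (2018), after rescaling layers by homogeneity. It concerns scalar ReLU networks of depth $L$ without biases, whose Frobenius norms have product at most $M$. On inputs of norm at most $B$, their Rademacher complexity is at most $BM(\sqrt{2L\log2}+1)/\sqrt N$, for any widths.

We remove the biases by appending a constant coordinate 1 to the input and to each hidden layer. The product of Frobenius norms is then at most

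$$
\prod_\ell(1+\|W_\ell\|_F^2+|b_\ell|^2)^{1/2}\le\Omega(\theta).
$$

The loss lies in $[0,4]$ and is 4-Lipschitz in the $Kd$ unprojected outputs. By vector contraction (Maurer, 2016), its Rademacher complexity is at most $4\sqrt2$ times the sum of the complexities of these outputs.

Fix $k\ge1$. By symmetrization and McDiarmid's inequality, with probability at least $1-2^{-k}/N$,

$$
\sup_{\Omega\le2^k}|\hat{\mathcal R}-\mathcal R|\le C\Big(2^k\sqrt{L/N}+\sqrt{(k+\log N)/N}\Big).
$$

Take a union bound over $k$. Since $\Omega\ge1$, every network has $2^{k-1}\le\Omega\le2^k$ for some $k\ge1$. ∎

*Proof of Theorem 3.* We take $N$ large and work on the event of Lemma 6. Let $\hat\theta$ be a $\lambda$-minimizer. Lemma 5 gives a network $\theta^*$ with $\epsilon_F(\theta^*)\le\lambda$ and $\|\theta^*\|^2\le rL+A_0$. In both parts $L=o(\log N)$, so

$$
\Omega(\theta^*)\le\bar\Omega:=(1+r+A_0/L)^{L/2}=N^{o(1)}.
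$$

*Part 1).* Comparison with $\theta=0$ gives $\lambda\|\hat\theta\|^2\le2$. Hence

$$
\Omega(\hat\theta)\le\lambda^{-L/2}(1+2/L)^{L/2}\le eN^{1/4}.
$$

The deviations in Lemma 6 at $\hat\theta$ and $\theta^*$ are therefore each at most $\lambda$. Comparison with $\theta^*$ now gives

$$
\epsilon_F(\hat\theta)+\lambda\|\hat\theta\|^2\le\lambda(rL+A_0+4).
$$

So $\|\hat\theta\|^2\le rL+A_0+4$ and $\epsilon_F\le CL\lambda$. By Proposition 1, $\Lambda=e^{O(L)}$.

Since $L=o(\sqrt{\log N})$, we have $\log(1/\lambda)/L\to\infty$. Thus $\Lambda^k\epsilon_F\to0$ for every fixed $k$. Proposition 1 then gives $\delta^2\le(C/L)^L$, so $\mathcal B\to0$. Apply Theorem 2 and let $\alpha\to0$.

*Part 2).* The deviation in Lemma 6 is now at most $\lambda\Omega/2$. Comparison with $\theta^*$ gives

$$
\epsilon_F(\hat\theta)+\tfrac12\lambda\Omega(\hat\theta)\le2\lambda+\tfrac32\lambda\bar\Omega\le4\lambda\bar\Omega.
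$$

Thus $\epsilon_F\le N^{-1/2+o(1)}$, and

$$
1+\|\hat\theta\|^2/L\le8^{2/L}(1+r+A_0/L).
$$

Since $8^{2/L}=1+O(1/L)$, we get $\|\hat\theta\|^2\le rL+A$ for a constant $A$. Proposition 1 gives first $\Lambda=N^{o(1)}$, and then $\delta^2\le(C/L)^L=N^{-1+o(1)}$.

Hence $\mathcal B\le N^{-\gamma/2+o(1)}$, with a deterministic bound that does not depend on $\alpha$. Theorem 2 gives the rate on $E$ and consistency. For a new subject, apply Markov's inequality on $E$ and use $\Pr(X\notin E)\le\alpha$. ∎

### A.6 Comparisons

*Proof of Proposition 2.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$, and put $\beta(x)=(1-x_1^2)\chi(x_2)/4$.

For any smooth $h$ with $|h|\le1$, consider the score $\mathbb P=x_1+\beta(x)h(x_2)$. It satisfies $\partial_1\mathbb P\ge1/2$ and $\mathbb P(\pm1,x_2)=\pm1$. So $x\mapsto(\mathbb P(x),x_2)$ is a bi-Lipschitz map of the square onto itself. With nonzero linear links, (G1)–(G3) hold.

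*1)* For $a\in\{1/2,1\}$ and $i\in\{0,1\}$, take

$$
\mathbb P=x_1+i\beta,\qquad \mu_0=a\mathbb P,\qquad \mu_1=\mathbb P.
$$

Use the same covariate sample in all four DGPs. The control outcomes depend only on $a$, and the treated outcomes only on $i$. The mixed difference in $(a,i)$ of a separable estimate is therefore zero. The mixed difference of the true CATE is $-\beta/2$. So the four $L^2$ errors sum to at least $\|\beta\|_{L^2(X)}/2$ at every sample size.

*2)* Take $\mathbb P=x_1+\beta\sin(nx_2)$, $\mu_0=\mathbb P$ and $\mu_1=\varepsilon\mathbb P$. The smooth function $\mathbb P$ has finite cost at depth two. By homogeneity, we can choose $\varepsilon=\varepsilon(n)\in(0,1/2]$ so that $\varepsilon\mathbb P$ is a limit of two-layer networks of norm at most 1.

The pair $(x_1,\varepsilon\mathbb P)$ has zero factual error. Padding with identity layers shows that $R_L\le2L+C$, with $C$ independent of $n$. Hence all depth-$L$ solutions obey a Lipschitz bound independent of $n$. Integration by parts gives, uniformly over solutions as $n\to\infty$,

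$$
\mathbb E\big[(\hat\tau-\tau)(X)\sin(nX_2)\big]=\tfrac12(1-\varepsilon)\,\mathbb E\beta(X)+o(1).
$$

By Cauchy–Schwarz, $\epsilon_{pehe}\ge(\mathbb E\beta(X)/5)^2$ for large $n$.

*3)* Take $\mu_0=\mu_1=x_1/2$. For $0<\Delta\le1/2$, let

$$
\hat\mu_0=x_1/2+(x_2)_+-(x_2-\Delta)_+,\qquad \hat\mu_1=\hat\mu_0-\Delta.
$$

This is a three-layer network with bounded weights whose second hidden layer is the single unit $\hat\mu_0+1$. Thus $\delta=0$ and $\Lambda\le C$. We have $\epsilon_F=\Delta^3/6$, while $|\hat\tau-\tau|=\Delta$ everywhere. Hence $\epsilon_{PO}(E)\ge\Pr(X\in E)\Delta^2/2$ for every $E$. Let $\Delta\to0$.

*4)* For $\mathbb P=x_2$, the level sets are connected but the score does not overlap. The link $j_1$ can be changed on negative scores without changing the data.

Now remove the strip $|x_2|\le1/2$, and compare two DGPs:

- $\mathbb P=x_1$, with $j_0(s)=j_1(s)=s$;
- $\mathbb P=-x_1\operatorname{sign}(x_2)$, with $j_0(s)=s$ and $j_1(s)=-s$.

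Both satisfy (G1), (G3) and score overlap, and both give $Y=X_1$. Their CATEs are $0$ and $-2\mathbb P$, respectively. ∎
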